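# Teaching without the Target: Oracle Design for Formal Synthesis via Minimal Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counterexample-guided inductive synthesis (CEGIS), a learner proposes programs consistent with the examples seen so far, and a verifier refutes them. Jha and Seshia observed that teaching dimension bounds the number of counterexamples from below. A teacher who attains this bound knows the target, whereas the designer of a verifier does not. We ask how closely the bound can be approached by minimal counterexamples, when the ordering that defines minimality is chosen without knowing the specification. Let $\mathcal C$ be the concept class, $\mathbf E$ the domain, and $k$ the size of a smallest teaching set. We give one randomized ordering rule, independent of both the specification and the class, under which every consistent learner converges after $O(k\log|\mathbf E|\log|\mathcal C|)$ counterexamples. When the class is known, we determine the worst-case cost of not knowing the specification. It is a multiplicative $\Theta(\log^2|\mathcal C|)$ for partial specifications, but only an additive $\Theta(\log^2|\mathcal C|)$ for complete ones. Orderings that ignore the earlier dialogue can require $\Omega(\sqrt{|\mathcal C|})$ counterexamples even when $k\le2$.

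## 1 Introduction

Many program synthesizers are built from two general-purpose solvers. One finds a candidate that agrees with a set of examples, and the other finds an example on which the candidate violates the specification. This loop is known as CEGIS [17]. Its designer has little control over which consistent candidate the first solver returns. The second solver is easier to steer, since it can be asked for a counterexample that minimizes an objective.

Jha and Seshia [12] identified the design of the oracle as a feature that separates formal synthesis from traditional machine learning. They studied a verifier, $\mathtt{MINCHECK}$, that returns the least counterexample under an unspecified ordering. Separately, they related the length of a synthesis dialogue to the teaching dimension of Goldman and Kearns [8].

These two parts of their theory suggest a question. An ordering that lists a smallest teaching set first is optimal against the worst consistent learner. Constructing that ordering, however, requires the target, which is the object being synthesized.

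> Can the ordering be designed without knowing the specification, so that every consistent learner still converges in nearly as few rounds as a teacher would need?

We show that it can, provided the ordering changes during the dialogue. Write $k$ for the size of a smallest teaching set for the specification. Our contributions are the following.

1. *Memory is necessary.* If the ordering depends only on the round number, the current candidate and random coins, then $\Omega(\sqrt{|\mathcal C|})$ counterexamples may be needed at teaching dimension two (Theorem 5.1).

2. *One rule serves all classes.* Give the labeled examples random sizes. After each round, subtract the size of the counterexample from the size of every labeled example that the candidate contradicts. With high probability, all consistent learners then converge after $O(k\log|\mathbf E|\log|\mathcal C|)$ counterexamples (Theorem 5.2). The rule extends to infinite classes. On $n$-bit inputs it takes $O(\log n)$ SAT calls per round. The same bound was previously obtained by a teacher who knows the target and sees all errors of each candidate [7].

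3. *For a known class, the cost depends on the kind of specification.*
   - For partial specifications, $O(k\log^2|\mathcal C|)$ counterexamples suffice, and this is optimal (Theorem 6.1).
   - For complete specifications, $k+O(\log^2|\mathcal C|)$ suffice, and the additive term is optimal (Theorem 6.3).
   - For complete specifications and classes of Littlestone dimension $d$, finite or infinite, the worst-case additive term is $2^{\Theta(d)}$ (Theorem 6.4).

Section 2 defines the verifiers, and Section 3 discusses earlier work. Section 4 collects tools. Sections 5 and 6 contain the results and their proofs. Section 7 lists open problems.

## 2 Ranking Verifiers

Let $\mathbf E$ be a countable domain and $\mathcal C\subseteq 2^{\mathbf E}$ a countable class with at least two concepts. We identify concepts with their indicator functions. A *test* is a labeled example $(x,b)\in\mathbf E\times\{0,1\}$. A concept $h$ *passes* it if $h(x)=b$, and *fails* it otherwise. Let $F(h)$ be the set of tests that $h$ fails.

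We describe a specification by a set $A$ of *valid* tests. The *counterexamples* to $h$ are the members of $F(h)\cap A$, and $h$ is *correct* if it has none. As in [12], a target $t\in\mathcal C$ gives two specifications.

- The *complete* specification is $A_t^{=}=\{(x,t(x)):x\in\mathbf E\}$. Only $t$ is correct, and verification is an equivalence query.
- The *partial* specification is $A_t^{\subseteq}=\{(x,0):x\notin t\}$. The subsets of $t$ are correct, and verification is a subsumption query.

**Definition 2.1.** A *teaching set* for $A$ is a set $T\subseteq A$ that contains a counterexample to every incorrect concept of $\mathcal C$. Its least possible size is $TD(A)$. The *teaching dimension* of $\mathcal C$ is $\sup_t TD(A_t^=)$.

### 2.1 Verifiers and Runs

**Definition 2.2.** A deterministic *ranking verifier* maps the earlier dialogue $(h_1,e_1),\dots,(h_{j-1},e_{j-1})$ and the current candidate $h_j$ to a *size function* $\sigma_j$ on tests. Sizes are integers and are bounded below. The response $e_j$ is the counterexample to $h_j$ of least size, with ties broken by a fixed enumeration. A randomized ranking verifier is a probability distribution over deterministic ones.

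The map that chooses $\sigma_j$ has no access to $A$. The specification enters only through one call to $\mathtt{MINCHECK}$ per round. Equivalently, the verifier arranges a test suite and learns which test is the first to expose an error.

**Definition 2.3.** A *run* of a deterministic verifier $V$ on $A$ is a sequence $(h_1,e_1),\dots,(h_N,e_N)$ in which each $h_j\in\mathcal C$ is incorrect, $h_j$ passes $e_1,\dots,e_{j-1}$, and $e_j$ is the response to $h_j$. We write $\mathrm{Cex}(V,A)$ for the supremum of the lengths of runs.

The responses in a run are distinct. A bound on $\mathrm{Cex}(V,A)$ covers every consistent learner, including learners that are given additional examples. For randomized $V$, the quantity $\mathrm{Cex}(V,A)$ is a random variable, and it also covers learners that see the verifier's coins.

In this setting the teaching lower bound of [12] reads
$$\mathrm{Cex}(V,A)\ge TD(A).$$
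Indeed, a run can be extended whenever its responses do not yet form a teaching set.

### 2.2 Examples

**Example 2.1.** *Fixed orderings.* Let $\mathbf E=\{1,\dots,n\}$, and let $\mathcal C$ consist of the target $\emptyset$ and the sets $\{i,\dots,n\}$. The single test $(n,0)$ is a teaching set. Under the increasing order there is a run of length $n$. Under the decreasing order one counterexample suffices.

**Example 2.2.** *Random counterexamples.* On a finite domain, a fresh uniformly random ordering in each round yields a uniformly random counterexample, as in [2].

## 3 Background and Related Work

### 3.1 The Choice of Counterexample

Jha and Seshia [11, 12] compare kinds of counterexamples by the classes that they make learnable in the limit, and leave their effect on speed for future work. Speed has been studied for specially designed learners. Birkendorf, Böker and Simon [5] learn automata from smallest counterexamples. Angluin and Dohrn [2] learn any finite class from $O(\log|\mathcal C|)$ random counterexamples in expectation. Braverman et al. [6] obtain an expected bound linear in the Littlestone dimension for all symmetric generators, which include those induced by orderings. These works fix the verifier and design the learner. We design the verifier and allow any consistent learner.

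### 3.2 Query Learning

A self-directed learner [9] chooses both the order of the examples and the predictions. A ranking verifier chooses only the order, and an adversary chooses the predictions. Hegedüs [10] bounds membership query complexity by the *extended* teaching dimension times $\log|\mathcal C|$. That parameter can be $|\mathcal C|-1$ when the teaching dimension is one, as it is for singletons. Our verifiers for complete specifications use the halving and standard optimal algorithms analyzed by Littlestone [16].

### 3.3 Interactive Teaching

Kumar, Chen and Singla [13] study best-case counterexamples selected by a teacher who knows the target. The closest work to ours is that of Dasgupta, Hsu, Poulis and Zhu [7]. Their teacher knows the target but not the learner's class, and uses $O(k\log|\mathbf E|\log|\mathcal C|)$ examples. It computes the entire error set of each candidate, doubles weights on that set, and releases the examples whose weights cross random thresholds.

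Our rule in Section 5.2 owes its use of random thresholds to theirs. It needs neither the target nor the error set, and it tolerates a learner who sees its coins. Its subtraction step is the local-ratio step of Bar-Yehuda and Even [3]. Its analysis uses the rarity of ties among shifted geometric variables, an idea also found in Linial and Saks [15].

### 3.4 Online Set Cover

The teacher of [7] is based on the online set cover algorithm of Alon et al. [1]. Our adversary in Lemma 6.2 descends from the block-elimination lower bound in [1]. That bound, like Levin's bound for randomized algorithms [14], loses a doubly logarithmic factor. We need a bound without this loss, in which the optimal cover comes from a short known list, so we give a direct proof.

## 4 Theoretical Analysis of Ranking Verifiers: Preliminaries

Logarithms are to base two, and $[k]=\{1,\dots,k\}$.

### 4.1 A Class that Hides an Element

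All our lower bounds for complete specifications use one construction.

**Concept Class 1.** Let $\mathcal P$ be a family of nonempty subsets of a finite set $U$. The domain has points $p_v,q_v$ for $v\in U$, and $o_S$ for $S\in\mathcal P$. The class $\mathcal C(\mathcal P)$ consists of
$$t_v=\{p_v\}\quad(v\in U),\qquad h_S=\{p_v,q_v:v\in S\}\cup\{o_S\}\quad(S\in\mathcal P).$$

Its teaching dimension is at most two. The test $(o_S,1)$ teaches $h_S$, and the tests $(p_v,1),(q_v,0)$ teach $t_v$.

Suppose that a verifier receives $h_S$ and chooses a size function. Its *preferred test* is the least of the tests $(x,0)$ with $x\in h_S$. If $x$ is $p_v$ or $q_v$, we say that the verifier *picks* $v$. If $x=o_S$, we say that it picks some fixed element of $S$.

**Lemma 4.1.** *Present $h_{S_1},\dots,h_{S_N}$ to a deterministic ranking verifier, and record its preferred test as the response in each round. Let $v_1,\dots,v_N$ be the picks. Suppose that $v_i\notin S_j$ whenever $i<j$. If $u$ lies in every $S_j$ and is never picked, then this dialogue is a run on $A^=_{t_u}$.*

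**Proof.** Since $t_u\subseteq h_{S_j}$, the counterexamples to $h_{S_j}$ are the tests $(x,0)$ with $x\in h_{S_j}\setminus\{p_u\}$. The preferred test is among them because $v_j\ne u$, so it is the true response. For $i<j$ we have $v_i\in S_i\setminus S_j$. Hence $h_{S_j}$ contains none of $p_{v_i},q_{v_i},o_{S_i}$, and it passes the $i$-th response. ∎

### 4.2 Known Facts

We use a tail bound of Bellare and Rompel [4, Lemma 2.3]. If $r\ge4$ is even and $X$ is a finite sum of $r$-wise independent variables with values in $[0,1]$, then for $a>0$,
$$\Pr\bigl[|X-\mathbb EX|\ge a\bigr]\le 8\left(\frac{r\,\mathbb EX+r^2}{a^2}\right)^{r/2}.\tag{1}$$

The *Littlestone dimension* of a class is the optimal mistake bound for predicting its concepts online [16]. The empty class has dimension $-1$. The following properties are standard.

- The dimension is zero exactly when the class has one concept.
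- It does not increase on passing to a subclass or subdomain, or on flipping the labels at some points.
- If a nonempty class $K$ has finite dimension, then for each $x$ one of the two classes $\{c\in K:c(x)=b\}$ has smaller dimension.
- A class of $m$ concepts has dimension at most $\log m$. A chain of $m$ sets has dimension $\lfloor\log m\rfloor$.

## 5 Theoretical Analysis of Ranking Verifiers: Results

We first show that an ordering which ignores the earlier dialogue is inadequate, even if it is tailored to the class. We then give an adaptive ordering that works for all classes.

### 5.1 Memoryless Verifiers

A ranking verifier is *memoryless* if $\sigma_j$ depends only on $j$, $h_j$ and its coins. Both examples in Section 2.2 are of this kind.

**Theorem 5.1.** *Memoryless verifiers can need $\Omega(\sqrt{|\mathcal C|})$ counterexamples at teaching dimension at most two. That is, for each prime $q$ there is such a class with $2(q^2+q+1)$ concepts, on which every memoryless verifier $V$ has a target $t$ with*
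$$\Pr\bigl[\mathrm{Cex}(V,A^=_t)\ge\lfloor(q+1)/2\rfloor\bigr]\ge\tfrac12 .$$

**Proof.** Use $\mathcal C(\mathcal P)$, where $\mathcal P$ is the set of lines of a projective plane of order $q$. Choose a uniformly random point $u$, and present the $q+1$ lines through $u$ in uniformly random order $S_1,S_2,\dots$.

The $j$-th pick is determined by $j$, $S_j$ and the coins. Given these, $u$ is uniform on $S_j$, so the pick equals $u$ with probability $1/(q+1)$. With probability at least $1/2$, none of the first $\lfloor(q+1)/2\rfloor$ picks is $u$. The lines meet only in $u$, so Lemma 4.1 then applies. Averaging over $u$ gives the target. ∎

### 5.2 The Discounting Verifier

Fix positive integer lengths $\lambda(e)$ for the tests, with $\sum_e2^{-\lambda(e)}\le1$. The lengths of any prefix-free encoding will do. Put $\lambda(T)=\sum_{e\in T}\lambda(e)$.

**Definition 5.1.** The *discounting verifier* works as follows.

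1. Independently for each test $e$, draw an integer uniformly from $\{0,\dots,2^{\lambda(e)}-1\}$. Let $s(e)$ be its number of binary digits, where $0$ has none. Set $\sigma_1=s$.
2. If round $j$ produces a counterexample of size $\tau_j=\sigma_j(e_j)$, set
$$\sigma_{j+1}=\sigma_j-\tau_j\mathbf 1_{F(h_j)}.$$

Step 2 discounts valid and invalid tests alike. The rule therefore refers to neither the specification nor the class.

**Theorem 5.2.** *The discounting verifier competes with every teaching set. That is, let $\kappa:\mathcal C\to[0,\infty)$ satisfy $\sum_h2^{-\kappa(h)}\le1$. For every specification $A$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every run of length $N\ge1$ and every teaching set $T$ satisfy*
$$N\le\lambda(T)\Bigl(1+\max_{j\le N}\kappa(h_j)\Bigr)+\log\frac6\delta .$$
*In particular, for finite $\mathbf E$ and $\mathcal C$, taking $\lambda\equiv\lceil\log(2|\mathbf E|)\rceil$ gives, with the same probability,*
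$$\mathrm{Cex}(V,A)\le TD(A)\,\lceil\log(2|\mathbf E|)\rceil\,\log(2|\mathcal C|)+\log\frac6\delta .$$

For infinite classes, one may take $\kappa$ to be prefix-free program length. The bound is then essentially the number of bits in a teaching set times the number of bits in the longest candidate.

The proof uses two lemmas. The first shows that a long run produces many ties between $s$ and a function with a short description. The second shows that such ties are unlikely. For a finite list $\mathbf g=(g_1,\dots,g_m)$ of concepts, put $y_{\mathbf g}=\sum_i\mathbf 1_{F(g_i)}$.

**Lemma 5.3.** *In a run of length $N$, every $\tau_j$ is nonnegative. Let $\mathbf g$ list each $h_j$ exactly $\tau_j$ times. Then $s\ge y_{\mathbf g}$ on $A$, with equality at $N$ or more tests of $A$. Moreover, $\sum_j\tau_j\le\lambda(T)$ for every teaching set $T$.*

**Proof.** Initially $\sigma_1\ge0$. Suppose that $\sigma_j\ge0$ on $A$. Since $\tau_j$ is the minimum of $\sigma_j$ on $F(h_j)\cap A$, we get $\tau_j\ge0$ and $\sigma_{j+1}\ge0$ on $A$. Thus $\sigma_{N+1}=s-y_{\mathbf g}$ is nonnegative on $A$.

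We have $\sigma_{j+1}(e_j)=0$, and sizes never increase. So $\sigma_{N+1}$ vanishes at the distinct tests $e_1,\dots,e_N$.

Finally, each $h_j$ fails a test of $T\subseteq A$, so
$$\sum_j\tau_j\le\sum_{e\in T}y_{\mathbf g}(e)\le\sum_{e\in T}s(e)\le\lambda(T).\qquad∎$$

**Lemma 5.4.** *Fix a function $y$ from tests to nonnegative integers. Let $Z_y=0$ if $s(e)<y(e)$ for some $e\in A$, and otherwise let $Z_y=2^{|\{e\in A\,:\,s(e)=y(e)\}|}$. Then $\mathbb EZ_y\le3$.*

**Proof.** For $0\le i\le\lambda(e)$ we have $\Pr[s(e)\le i]=2^{i-\lambda(e)}$. Hence $\Pr[s(e)=i]=\Pr[s(e)<i]$ for $1\le i\le\lambda(e)$. Also $\Pr[s(e)=0]=2^{-\lambda(e)}$, and $s(e)$ never exceeds $\lambda(e)$. In all cases,
$$\Pr[s(e)=y(e)]\le\Pr[s(e)<y(e)]+2^{-\lambda(e)}.\tag{2}$$

Let $\phi_e$ be $0$, $2$ or $1$ according as $s(e)$ is less than, equal to or greater than $y(e)$. These variables are independent, and (2) gives $\mathbb E\phi_e\le1+2^{-\lambda(e)}$. Their partial products along an enumeration of $A$ converge to $Z_y$ in $[0,\infty]$. By Fatou's lemma,
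$$\mathbb EZ_y\le\prod_e\bigl(1+2^{-\lambda(e)}\bigr)\le\exp(1)<3.\qquad∎$$

**Proof of Theorem 5.2.** Give a list $\mathbf g$ the weight $w(\mathbf g)=\prod_i2^{-\kappa(g_i)-1}$. The lists of length $m$ have total weight at most $2^{-m}$, so all lists together have weight at most $2$. By Lemma 5.4 and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{\mathbf g}w(\mathbf g)Z_{y_{\mathbf g}}\le6/\delta .$$

Assume this event, and consider any run. The list $\mathbf g$ of Lemma 5.3 has $Z_{y_{\mathbf g}}\ge2^N$, so $2^Nw(\mathbf g)\le6/\delta$. Taking logarithms,
$$N\le\sum_j\tau_j\bigl(\kappa(h_j)+1\bigr)+\log(6/\delta).$$
Now use $\sum_j\tau_j\le\lambda(T)$. For the finite case, take $\kappa\equiv\log|\mathcal C|$. ∎

*Remark.* Randomness is necessary when the class is unknown. Against a deterministic rule, take the target $\emptyset$ and always propose the set of points not yet returned. This lasts $|\mathbf E|$ rounds. The candidates and the target form a class of size $|\mathbf E|+1$, in which the last response alone is a teaching set.

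### 5.3 Implementation with a SAT Solver

Definition 5.1 draws one number for each test, which is too many for bit-vector domains. A hash function can replace these numbers.

**Corollary 5.5.** *On $\mathbf E=\{0,1\}^n$ there is a ranking verifier $V$ such that, for every finite $\mathcal C$, every $A$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Cex}(V,A)<72r_0,\qquad r_0=(n+1)\,TD(A)\log(|\mathcal C|+1)+\log(8/\delta).$$
*If $A$ and the candidates are given by circuits, round $j$ takes $O(\log n)$ SAT calls. Each has size polynomial in $n$, $j$ and the sizes of those circuits.*

**Proof.** Let $\lambda\equiv n+1$. For an even $r\ge4$, take the integers in Definition 5.1 to be the values of a uniformly random polynomial of degree less than $r$ over $\mathbb F_{2^{n+1}}$. The variables $s(e)$ keep their distributions and are $r$-wise independent.

Fix $y$. Let $X$ count the tests of $A$ with $s(e)<y(e)$, and let $Y$ count those with $s(e)=y(e)$. By (2), $\mathbb EY\le\mathbb EX+1$.

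- If $\mathbb EX\ge8r$, then (1) with $a=\mathbb EX$ gives $\Pr[X=0]\le8(9/64)^{r/2}$.
- Otherwise $\mathbb EY\le9r$, and (1) with $a=9r$ gives $\Pr[Y\ge18r]\le8(10/81)^{r/2}$.

In both cases $\Pr[X=0\text{ and }Y\ge18r]\le8\cdot2^{-r}$. By Lemma 5.3, a run of length $18r$ implies this event for one of at most $(|\mathcal C|+1)^{(n+1)TD(A)}$ functions $y_{\mathbf g}$. So if $r\ge r_0$, such a run exists with probability at most $\delta$.

The verifier tries $r=4,8,16,\dots$ for $18r$ rounds each. It starts each attempt with a new polynomial and no discounts. The part of a run that lies within one attempt is itself a run for that attempt. The first $r\ge r_0$ is less than $2r_0$, so the total length is below $36r<72r_0$.

In round $j$ we have $r=O(j)$, so $\sigma_j$ has a circuit of the stated size. Valid tests have sizes in $\{0,\dots,n+1\}$, and binary search finds the least size of a counterexample. The analysis does not use the tie-breaking rule, so any witness of that size may be returned. ∎

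## 6 Analysis of Ranking Verifiers for Known Concept Classes

We now allow the verifier to be designed for the class. It still does not know the target. The results in this section count rounds and make no claim about running time.

### 6.1 Partial Specifications

**Theorem 6.1.** *For partial specifications, not knowing the target costs a factor $\Theta(\log^2|\mathcal C|)$ in the worst case. That is:*

*(a) Every finite class has a deterministic ranking verifier $V$ such that, for all targets $t$,*
$$\mathrm{Cex}(V,A_t^\subseteq)=O\bigl(TD(A_t^\subseteq)\log^2|\mathcal C|\bigr).$$

*(b) For all large $n$ and $1\le k\le n^{1/26}$, there is a class with $|\mathcal C|,|\mathbf E|\le n$ that has the following property. Every randomized ranking verifier $V$ has a target $t$ with $TD(A_t^\subseteq)\le k+1$ such that $\mathrm{Cex}(V,A_t^\subseteq)=\Omega(k\log^2n)$ with probability at least $1/2$.*

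Part (b) also shows that the finite bound of Theorem 5.2 is optimal up to a constant factor in this range, even among verifiers that know the class.

We prove (b) through a game between a hider and a seeker. Fix a family $G$ of nonempty partial functions from a set $U$ to $[k]$. In each round the hider presents some $g\in G$ whose graph contains no earlier pick. The seeker then picks a pair $(v,g(v))$ from that graph.

**Lemma 6.2.** *Let $R\ge32$ be a power of two, let $k\ge1$, and let $|U|=2R4^R$. There is a family $G$ with $|G|\le kR4^R|U|^3$ that has the following property. For every $K_0\subseteq U$ of size $|U|/2$ and every seeker, the hider can play $kR^2/32$ rounds so that some $u\in K_0$*

- *lies in the domain of every function presented, and*
- *is the first coordinate of fewer than $k/2$ picks.*

**Proof.** *The family.* Identify $U$ with a field of characteristic two, and order it linearly. For $a\in U$, let $z_a(v)\in[R]$ be given by the first $\log R$ bits of $av$. If $v\ne v'$ and $a$ is uniform, then $z_a(v)=z_a(v')$ with probability $1/R$.

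We also need a family $\mathcal F$ of at most $kR2^R$ functions $f:[R]\to[k]$ with this property: whenever $Y_1,\dots,Y_R\subseteq[k]$ all have size less than $k/2$, some $f\in\mathcal F$ has $f(b)\notin Y_b$ for every $b$. A random function works for a given choice of sets with probability at least $2^{-R}$. There are at most $2^{kR}$ choices. So $kR2^R$ independent random functions fail with probability at most $2^{kR}\exp(-kR)<1$, and $\mathcal F$ exists.

For an interval $I$ of $U$, an element $a\in U$, a set $B\subseteq[R]$ and a function $f\in\mathcal F$, define
$$g_{I,a,B,f}(v)=f(z_a(v))\quad\text{on the domain}\quad\{v\in I:z_a(v)\notin B\}.$$
Let $G$ consist of those functions whose domain is nonempty. It has the stated size.

*The strategy.* The hider plays stages $j=0,\dots,R-1$, each of $kR/32$ rounds. At the start of stage $j$ it holds an interval $I$ and a set $K\subseteq I\cap K_0$ such that:

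1. $|K|=R4^{R-j}$;
2. $K$ lies in the domain of every function presented so far;
3. at most $kR/32$ picks have their first coordinate in $I$.

Initially $I=U$ and $K=K_0$.

For a given $a$, let $\pi_b$ be the fraction of $K$ on which $z_a$ equals $b$. The average of $\sum_b\pi_b^2$ over $a$ is at most $1/R+1/|K|\le2/R$. The hider fixes, for the whole stage, an $a$ with $\sum_b\pi_b^2\le2/R$.

At each moment of the stage, let $Y_b$ be the set of $i$ such that some pick $(v,i)$ made so far has $v\in I$ and $z_a(v)=b$. Let $B=\{b:|Y_b|\ge k/2\}$. The hider chooses $f\in\mathcal F$ with $f(b)\notin Y_b$ for all $b\notin B$, and presents $g_{I,a,B,f}$. Its graph contains no earlier pick.

The set $B$ only grows during the stage. At every moment, including the end, at most $kR/16$ picks have their first coordinate in $I$. Hence $|B|\le R/8$, and the Cauchy–Schwarz inequality gives
$$\sum_{b\in B}\pi_b\le\sqrt{\frac R8\cdot\frac2R}=\frac12 .$$
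In particular, every function presented has a nonempty domain.

At the end of the stage, choose $K'\subseteq K$ of size $|K|/2$ on which $z_a$ avoids the final set $B$. Then $K'$ lies in every domain presented. Split $I$ into two intervals, each containing half of $K'$. Keep one that holds at most half of the picks in $I$, together with its part of $K'$. This restores conditions 1–3.

After the last stage, take any $u$ in the remaining set. It lies in every domain. Since $z_a(u)$ avoids the final $B$, fewer than $k/2$ picks have first coordinate $u$. ∎

**Proof of Theorem 6.1.** (a) Choose a smallest teaching set for each $A_t^\subseteq$. Each has fewer than $|\mathcal C|$ tests, so their union has fewer than $|\mathcal C|^2$. Give the tests in this union length $\lceil2\log|\mathcal C|\rceil+1$. Give the other tests any lengths for which their sum of $2^{-\lambda(e)}$ is at most $1/2$.

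Apply Theorem 5.2 with $\kappa\equiv\log|\mathcal C|$ and $\delta=1/(2|\mathcal C|)$. Some outcome of the coins works for all targets at once. Fixing it gives
$$\mathrm{Cex}(V,A_t^\subseteq)\le2\,TD(A_t^\subseteq)\,(\log|\mathcal C|+1)^2+\log(12|\mathcal C|).$$
If $TD(A_t^\subseteq)=0$, there are no incorrect candidates. This proves (a).

(b) Let $R$ be the power of two with $(\log n)/26<R\le(\log n)/13$. Then $k<2^R$. Take $U$ and $G$ from Lemma 6.2.

**Concept Class 2.** The domain has points $p_v$ and $q_{v,i}$ for $v\in U$ and $i\in[k]$. The concepts are
$$t_u=\{p_v:v\ne u\}\quad(u\in U),$$
$$h_g=\{p_v:v\notin\operatorname{dom}g\}\cup\{q_{v,g(v)}:v\in\operatorname{dom}g\}\quad(g\in G).$$

Since $|U|\le2^{3R}$ and $|G|\le R2^{12R}$, both the class and the domain have size at most $2^{13R}\le n$. Every concept other than $t_u$ contains one of $p_u,q_{u,1},\dots,q_{u,k}$, and $t_u$ contains none of them. Thus $TD(A^\subseteq_{t_u})\le k+1$.

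If $u\in\operatorname{dom}g$, the counterexamples to $h_g$ under $A^\subseteq_{t_u}$ are exactly the tests $(q_{v,g(v)},0)$ with $v\in\operatorname{dom}g$. This set does not depend on $u$. A deterministic ranking verifier therefore defines a seeker, which picks the pair belonging to the least of these tests. The rules of the game ensure that each candidate passes all earlier responses.

By Lemma 6.2, every set containing half of $U$ has a member $u$ with $\mathrm{Cex}(V,A^\subseteq_{t_u})\ge kR^2/32$. So more than half of all $u$ have this property. For a randomized verifier, averaging gives one $u$ that has it with probability at least $1/2$. ∎

### 6.2 Complete Specifications

For complete specifications the loss is only additive. Whatever the learner proposes, the verifier can use its first rounds to identify the target. It can then teach optimally.

**Theorem 6.3.** *For complete specifications, not knowing the target costs an additive $\Theta(\log^2|\mathcal C|)$ in the worst case. That is:*

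*(a) Every finite class has a deterministic ranking verifier $V$ such that, with $r=\lceil\log|\mathcal C|\rceil$ and for all targets $t$,*
$$\mathrm{Cex}(V,A^=_t)\le TD(A^=_t)+r(r+1).$$

*(b) For all large $n$ there is a class of at most $n$ concepts, with teaching dimension at most two, that has the following property. Every randomized ranking verifier $V$ has a target $t$ such that $\mathrm{Cex}(V,A^=_t)=\Omega(\log^2n)$ with probability at least $1/2$.*

**Proof.** (a) The verifier maintains a set $K$ that contains $t$, initially $\mathcal C$. While $|K|\ge2$, it runs the following phase.

Let $\mu$ be a pointwise majority vote of $K$, and put $\Delta(c)=\{x:c(x)\ne\mu(x)\}$. For each $x$, the set
$$K_x=\{c\in K:x\in\Delta(c)\}$$
has size at most $|K|/2$. Call $h\in\mathcal C$ *wide* if $\Delta(c)\subseteq\Delta(h)$ for more than half of the concepts $c\in K\setminus\{\mu\}$.

There is a set $S$ of at most $r$ points that meets $\Delta(h)$ for every wide $h$. To see this, fix a point $x_c\in\Delta(c)$ for each $c\in K\setminus\{\mu\}$, and draw $r$ of these concepts independently and uniformly. Their points all miss a given wide $\Delta(h)$ with probability less than $2^{-r}\le1/|\mathcal C|$. A union bound gives $S$.

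Throughout the phase, the verifier uses the sizes
$$\sigma(x,b)=\begin{cases}0&\text{if }b\ne\mu(x),\\ 1&\text{if }b=\mu(x)\text{ and }x\in S,\\ 2&\text{otherwise.}\end{cases}\tag{3}$$
Consider the response to a candidate $h$.

- *Size 0, at a point $x$.* Then $x\in\Delta(t)$. Replace $K$ by $K_x$ and end the phase.

- *Size 1.* Continue the phase. Responses are distinct, so this happens at most $r$ times.

- *Size 2.* Then $h$ passes every valid test of size 0, which means that $\Delta(t)\subseteq\Delta(h)$. The phase ends in one of two ways.
  - If $h$ is not wide, replace $K$ by $\{c\in K:\Delta(c)\subseteq\Delta(h)\}$. This keeps at most half of $K\setminus\{\mu\}$, together with $\mu$ if $\mu\in K$.
  - If $h$ is wide, take $x\in S\cap\Delta(h)$. The candidate fails the test $(x,\mu(x))$ of size 1, so this test is invalid. Hence $x\in\Delta(t)$, and we replace $K$ by $K_x$.

A phase has at most $r+1$ rounds. It keeps $t$ and leaves at most $\lceil|K|/2\rceil$ concepts. After at most $r$ phases, $K=\{t\}$.

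The verifier now gives size 0 to a smallest teaching set for $A_t^=$, and size 1 to all other tests. Every later response lies in that set, so there are at most $TD(A_t^=)$ of them.

(b) Choose $R$ as in Theorem 6.1(b), and apply Lemma 6.2 with $k=1$. Let $\mathcal P$ be the family of domains of the functions in $G$. Then $|\mathcal C(\mathcal P)|\le n$.

The picks of a deterministic verifier, as defined in Section 4.1, form a seeker. The hider's sets avoid all earlier picks. The element $u$ from Lemma 6.2 lies in all these sets and is never picked. Lemma 4.1 therefore gives a run of length $R^2/32$ on $A^=_{t_u}$. As before, this holds for more than half of all $u$, and averaging handles randomized verifiers. ∎

### 6.3 Relation to Littlestone Dimension

The additive bound has a counterpart that does not involve the size of the class.

**Theorem 6.4.** *Every class of finite Littlestone dimension $d$ has a deterministic ranking verifier $V$ such that, for all targets $t$,*
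$$\mathrm{Cex}(V,A_t^=)\le TD(A_t^=)+d\,2^{d+1}.$$
*Conversely, for each $d\ge3$ there is a class of Littlestone dimension at most $d$ and teaching dimension at most two on which every deterministic ranking verifier has a run of length $2^{d-1}-2$ for some complete specification.*

**Proof.** We modify the phases of Theorem 6.3. Choose $\mu$ so that every $K_x$ has smaller Littlestone dimension than $K$. When the $j$-th candidate $h_j$ of the phase arrives, let
$$L_j=\{c\in K:\Delta(c)\subseteq\Delta(h_i)\text{ for all }i\le j\}.$$
If $L_j$ has a member $c\ne\mu$, choose $x_j\in\Delta(c)$ and put $S=\{x_j\}$. Otherwise put $S=\emptyset$. Use the sizes (3).

- A response of size 0 at $x$ shows that $t\in K_x$. Replace $K$ by $K_x$ and end the phase.
- A response of size 1 continues the phase.
- After a response of size 2, we have $t\in L_j$, because no response in the phase had size 0. If $S=\emptyset$, then $t=\mu$ is identified. Otherwise $h_j$ fails $(x_j,\mu(x_j))$, so this test is invalid. Replace $K$ by $K_{x_j}$, which contains $t$, and end the phase.

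Each completed phase identifies $t$ or lowers the dimension of $K$. So $t$ is known after at most $d$ phases.

Suppose that a phase has $\ell$ responses of size 1. For $i,j\le\ell$, we have $x_j\in\Delta(h_i)$ when $i\le j$, by the choice of $x_j$. We have $x_j\notin\Delta(h_i)$ when $i>j$, by consistency. No $x_j$ lies in $\Delta(t)$. On these points, $\Delta(h_1),\dots,\Delta(h_\ell),\Delta(t)$ thus form a chain of $\ell+1$ sets. Hence $\lfloor\log(\ell+1)\rfloor\le d$, and the phase has at most $\ell+1<2^{d+1}$ rounds. The verifier finishes with a smallest teaching set.

For the converse, let $m=2^{d-1}-2$. Let $U$ be the set of leaves of a complete binary tree of depth $m$. For each node, let $\mathcal P$ contain the set of leaves below it. Every point belongs to at most $m+2$ concepts of $\mathcal C(\mathcal P)$. An online learner that predicts $0$ until its first mistake, and optimally afterwards, therefore makes at most $1+\log(m+2)=d$ mistakes.

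Present the set at the root. After each pick, move to the child whose set does not contain that pick. After $m$ rounds we reach a leaf $u$ to which Lemma 4.1 applies. ∎

Table 1 summarizes the results.

| The ordering may depend on | Specification | Worst-case number of counterexamples |
|---|---|---|
| class, round and candidate | complete | $\Omega(\sqrt{\lvert\mathcal C\rvert})$, even for $k\le2$ |
| dialogue only | either | $O(k\log\lvert\mathbf E\rvert\log\lvert\mathcal C\rvert)$ |
| class and dialogue | partial | $\Theta(k\log^2\lvert\mathcal C\rvert)$ for $k\le\lvert\mathcal C\rvert^{1/26}$ |
| class and dialogue | complete | $k+O(\log^2\lvert\mathcal C\rvert)$, with optimal additive term |

*Table 1: Ranking verifiers, with random coins allowed. A teacher who knows the class and the target needs exactly $k$ counterexamples against the worst consistent learner.*

## 7 Conclusion

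Teaching dimension entered the theory of formal synthesis as a lower bound. We have shown that it also gives an upper bound, up to logarithmic terms, for every consistent learner. The verifier only has to revise its notion of a minimal counterexample as the dialogue proceeds. Several questions remain.

- The randomized lower bounds of Section 6 allow the learner to depend on the verifier's coins. Can a verifier that knows the class do asymptotically better by keeping its coins secret?
- The verifier of Theorem 6.3 computes majority votes over the class. For which succinctly described classes can its additive guarantee be achieved efficiently?
- Is the worst-case additive term at Littlestone dimension $d$ of order $2^d$, of order $d2^d$, or in between?
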